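\documentclass[10pt,oneside]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,parskip,appendix}
\usepackage[square]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}

\title{Sharp growth conditions for Nash equilibria under\\ multiplicative relative performance criteria in complete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the $N$-player portfolio game with multiplicative relative performance criteria in complete markets whose state price density has finite moments of all real orders. The utilities are strictly concave, $C^1$, and satisfy the Inada conditions. Marginal utility is at most of order $x^{p-1}$ at infinity and at least of order $x^{q-1}$ at zero, with $p,q\in[0,1)$, and no lower bound on relative risk aversion is imposed. For competition weights bounded by $\lambda\in(0,1)$, we show that all such games have a Nash equilibrium if and only if $(p,q,\lambda,N)$ satisfies two explicit inequalities. Necessity, including the boundary cases, follows from smooth counterexamples in binomial and Black--Scholes markets. In particular, there is a two-player game that has an equilibrium in every finite complete market and in no Black--Scholes market with non-zero drift.
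\end{abstract}

\section{Introduction}

This paper asks which utility functions guarantee a Nash equilibrium under multiplicative relative performance criteria. There are $N\geq2$ investors in a complete market. Starting from wealth $x_i>0$, investor $i$ chooses a terminal wealth $X^i$ to maximize
\begin{equation}\label{eq:game}
\Ex\left[U_i\left(\frac{X^i}{(\bar X^i)^{\lambda_i}}\right)\right],\qquad \bar X^i=\Big(\prod_{j\neq i}X^j\Big)^{\frac1{N-1}},
\end{equation}
where $\lambda_i\in[0,1]$ is a competition weight.

Our starting point is \cite{T}, which treats \eqref{eq:game} for utilities beyond the CRRA class. After deriving first-order conditions, that paper assumes that relative risk aversions satisfy
\begin{equation}\label{eq:RRA}
\inf_{x>0}RRA[U_i](x)>\frac{\mu_i}{1+\mu_i},\qquad \mu_i=\frac{\lambda_i}{N-1}.
\end{equation}
Given the Lagrange multipliers, this makes the first-order conditions uniquely solvable in each state of the world. Existence and uniqueness are then obtained for utilities close to CRRA, and for small weights with bounded risk aversions. To our knowledge, these are the only existence results for \eqref{eq:game} with general utilities.

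The CRRA case goes back to \cite{BM} and \cite{LZ}; see \cite{LS} for consumption and \cite{WXZ} for random coefficients. When the benchmark is subtracted from wealth, general utilities are treated in \cite{ET} and \cite{BG}, and in a mean field setting in \cite{SZ}. For that additive criterion, \cite{FR} construct a game with exponential utilities and trading constraints that has no equilibrium.

We determine how far \eqref{eq:RRA} can be relaxed in the direction of power growth bounds. For $p,q\in[0,1)$, let $\UU(p,q)$ be the class of utility functions such that
\begin{equation}\label{eq:class}
\limsup_{x\to\infty}x^{1-p}U'(x)<\infty,\qquad \liminf_{x\to0}x^{1-q}U'(x)>0 .
\end{equation}
Fix $\lambda\in(0,1)$ and put $\mu=\lambda/(N-1)$. Consider all games with utilities in $\UU(p,q)$ and weights at most $\lambda$, in complete markets that satisfy the moment assumption of \cite{T}. Theorem~\ref{thm:main} states that all of them have an equilibrium \emph{if and only if}
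\begin{align}
q+\mu p&<1,\tag{I}\label{I}\\
\lambda\mu\,pq&<(1-p)\big(1-q+(\lambda-\mu)q\big).\tag{II}\label{II}
\end{align}
The form of this statement is modelled on the single-investor theorem of \cite{KS}, where asymptotic elasticity at infinity decides existence. In the game, the behaviour of utility at zero matters as well.

On the diagonal $p=q$, the two inequalities reduce to $1-p>\mu/(1+\mu)$. For equal weights, the constant in \eqref{eq:RRA} is therefore the right one, and Proposition~\ref{prop:arctan} shows that it cannot be lowered in the Black--Scholes market. It is needed, however, only as a growth rate. Moreover, either exponent may be arbitrarily close to one if the other is small enough. In this generality, the first-order conditions can have several solutions in a given state, and it can happen that no equilibrium is a continuous function of the state price density (Example~\ref{ex:jump}).

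The two inequalities exclude different failures. When \eqref{I} fails, two players who bet on opposite outcomes of a coin toss can drive each other to ever more extreme positions. When \eqref{I} holds and \eqref{II} fails, the first-order conditions can be unsolvable in the states where wealth is cheap. The existence proof rests on an a priori estimate that compares the richest and the poorest player in well-chosen states. We combine it with degree theory and with Fatou's lemma in several dimensions, a standard tool of general equilibrium theory due to \cite{S}, \cite{HM}, and \cite{A}.

Section~\ref{sec:model} describes the game and its first-order conditions. Section~\ref{sec:ex} states the main theorem and proves existence, and Section~\ref{sec:non} gives the counterexamples. The a priori estimate is proved in Appendix~\ref{app:est}, and the binomial counterexample is constructed in Appendix~\ref{app:bin}.

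\section{Model}\label{sec:model}

We use the complete semimartingale market of \cite[Section~2]{T}. The interest rate is zero, $\Q$ is the unique equivalent local martingale measure, and $Z=d\Q/d\PP$. We need two standard facts recalled there. The terminal value $X$ of a non-negative self-financing wealth process started at $x$ satisfies $\Ex[ZX]\leq x$. Conversely, every random variable $X\geq0$ with $\Ex[ZX]=x$ is such a terminal value.

\begin{assume}\label{ass:market}
The market is complete and $\Ex[Z^r]<\infty$ for every $r\in\R$.
\end{assume}

This is Assumption~3.5 of \cite{T}. It holds in every \emph{finite} complete market, that is, one with finitely many states. It also holds in the Black--Scholes market. We always take the latter to have non-zero drift, so that $\ln Z$ is a non-degenerate Gaussian variable.

A \emph{utility function} is an increasing, strictly concave $C^1$ function $U:(0,\infty)\to\R$ with $U'(0)=\infty$ and $U'(\infty)=0$. The classes $\UU(p,q)$ increase with $p$ and $q$, and all of them contain the logarithm. If $U$ is $C^2$, we write $RRA[U](x)=-xU''(x)/U'(x)$. Such a $U$ belongs to $\UU(p,q)$ whenever $RRA[U]\geq1-p$ near infinity and $RRA[U]\geq1-q$ near zero.

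A \emph{Nash equilibrium} is a profile $(X^1,\dots,X^N)$ of strictly positive attainable terminal wealths in which each $X^i$ maximizes \eqref{eq:game}, given the others, with value less than $+\infty$. An expectation is $-\infty$ whenever the negative part is not integrable.

We encode utilities by the continuous functions
$$\phi_i(u)=u+\ln U_i'(e^u),\qquad u\in\R.$$
Any smooth $\phi$ with $\sup\phi'<1$ arises in this way from a smooth utility function $U$, and then $RRA[U](e^u)=1-\phi'(u)$. For a strictly positive profile, put $z=\ln Z$ and $w_i=\ln(ZX^i)$. The logarithm of player $i$'s relative wealth $X^i/(\bar X^i)^{\lambda_i}$ is
\begin{equation}\label{eq:u}
u_i=w_i-\mu_is_i-(1-\lambda_i)z,\qquad\text{where}\quad s_i=\sum_{j\neq i}w_j .
\end{equation}
The next lemma is a version of \cite[Theorem~3.1]{T}. We include a short proof.

\begin{lem}\label{lem:FOC}
For every Nash equilibrium there is a constant vector $D\in\R^N$ such that
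\begin{equation}\label{eq:FOC}
\phi_i(u_i)=D_i+w_i\quad\text{a.s.},\qquad \Ex[e^{w_i}]=x_i,\qquad i=1,\dots,N.
\end{equation}
Conversely, if \eqref{eq:FOC} holds and $\Ex[e^{u_i}]<\infty$ for all $i$, then $X^i=e^{w_i}/Z$ defines a Nash equilibrium.
\end{lem}

\begin{proof}
Fix $i$ and write $L=(\bar X^i)^{\lambda_i}$ and $Y=X^i/L$. The first equation in \eqref{eq:FOC} says that $U_i'(Y)=e^{D_i}ZL$. Since $L\leq1+\sum_jX^j$, a positive multiple of $L$ is attainable. Thus player $i$'s value exceeds $-\infty$.

In an equilibrium, $U_i(Y)$ is therefore integrable. The budget is exhausted, since otherwise $X^i$ could be scaled up. Let $\xi$ be bounded, vanish outside $\Omega_n=\{X^i,L\in[1/n,n]\}$, and satisfy $\Ex[Z\xi]=0$. Then $X^i+t\xi$ is attainable for small $|t|$, and differentiation at $t=0$ gives $\Ex[\xi U_i'(Y)/L]=0$. Hence $U_i'(Y)/(ZL)$ is constant on each $\Omega_n$, and so almost surely.

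Conversely, \eqref{eq:FOC} and concavity give $U_i(X/L)\leq U_i(Y)+e^{D_i}Z(X-X^i)$ for every attainable $X$. The positive part of $U_i(Y)$ is integrable because $Y$ is. Taking expectations proves optimality.
\end{proof}

\section{Existence of Nash equilibria}\label{sec:ex}

Throughout, $p,q\in[0,1)$, $\lambda\in(0,1]$, and
$$\mu=\frac{\lambda}{N-1},\qquad \nu=1-q+(\lambda-\mu)q>0 .$$
Condition \eqref{II} then reads $\lambda\mu pq<(1-p)\nu$.

\begin{thm}\label{thm:main}
Let $N\geq2$, $\lambda\in(0,1)$, and $p,q\in[0,1)$. The following statements are equivalent.
\begin{enumerate}
\item[1)] A Nash equilibrium exists in every market satisfying Assumption~\ref{ass:market}, for all utilities $U_i\in\UU(p,q)$, all weights $\lambda_i\in[0,\lambda]$, and all initial wealths.
\item[2)] Conditions \eqref{I} and \eqref{II} hold.
\end{enumerate}
If 2) fails, a counterexample to 1) can be found in a one-period binomial market or in the Black--Scholes market. It has $\lambda_1=\dots=\lambda_N=\lambda$ and $C^\infty$ utilities whose relative risk aversions are bounded away from zero and infinity.
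\end{thm}

The proof is completed in Section~\ref{sec:end}. We first record which of the two conditions is the binding one.

\begin{lem}\label{lem:alg}
If $q\geq p$, then \eqref{I} implies \eqref{II}. If $q\leq p$, then \eqref{II} implies $\lambda p<\nu$, which in turn implies \eqref{I}.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:id}
\nu-\lambda p=(1-q-\mu p)+(\lambda-\mu)(q-p)=(1-p-\mu q)+(1-\lambda)(p-q).
\end{equation}
If $q\geq p$ and \eqref{I} holds, then \eqref{eq:id} gives $\nu>\lambda p$ and $1-p>\mu q$. Their product is \eqref{II}. If $q\leq p$ and $\nu\leq\lambda p$, then \eqref{eq:id} gives $1-p\leq\mu q$, so \eqref{II} fails. The last implication follows from the first equality in \eqref{eq:id}.
\end{proof}

The existence part also holds for $\lambda=1$, and it requires less in finite markets.

\begin{thm}\label{thm:ex}
Let $\lambda\in(0,1]$, $\lambda_i\in[0,\lambda]$, and $U_i\in\UU(p,q)$ for all $i$. Suppose that one of the following holds:
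\begin{enumerate}
\item[(a)] the market satisfies Assumption~\ref{ass:market}, and \eqref{I} and \eqref{II} hold;
\item[(b)] the market is finite and complete, \eqref{I} holds, and $\lambda p<\nu$.
\end{enumerate}
Then for all initial wealths there is a Nash equilibrium with $|\ln X^i|\leq C(1+|\ln Z|)$ for all $i$ and some constant $C$.
\end{thm}

\begin{rem}
For $\lambda=1$, conditions \eqref{I} and \eqref{II} become $q+\mu p<1$ and $p+\mu q<1$. Under Assumption~\ref{ass:market}, games with utilities in $\UU(p,q)$ thus have an equilibrium for arbitrary weights in $[0,1]$ as soon as
$$N-1>\max\Big(\frac p{1-q},\frac q{1-p}\Big).$$
This holds for every $N\geq2$ if $q=0$. It covers all utilities with $\liminf_{x\to0}xU'(x)>0$ that grow at most like $x^p$ for some $p<1$, because $(x-1)U'(x)\leq U(x)-U(1)$.
\end{rem}

To prove Theorem~\ref{thm:ex}, we discretize $\ln Z$ and deform the utilities to the logarithm, for which $\phi_i=0$. Let $\tau\in[0,1]$, and let $\zeta$ be a random variable with finitely many values and $|\zeta|\leq|\ln Z|$. Consider the system
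\begin{equation}\label{eq:hom}
\tau\phi_i\big(w_i-\mu_is_i-(1-\lambda_i)\zeta\big)=D_i+w_i\quad\text{a.s.},\qquad \Ex[e^{w_i}]=x_i,\qquad i=1,\dots,N,
\end{equation}
for a constant vector $D$ and a random vector $w$.

\begin{prop}\label{prop:est}
Under the hypotheses of Theorem~\ref{thm:ex}, there is a constant $C$, independent of $\tau$ and $\zeta$, such that every solution of \eqref{eq:hom} satisfies $|D_i|\leq C$ and $|w_i|\leq C(1+|\zeta|)$ a.s.\ for all $i$.
\end{prop}

\begin{proof}
The proof occupies Appendix~\ref{app:est}.
\end{proof}

The solutions of the discretized systems need not converge pointwise. We pass to the limit with the following result, which allows the measure space to have atoms.

\begin{thm}[\cite{A}]\label{thm:Fatou}
Let $(f_n)$ be a uniformly integrable sequence of $\R^N$-valued functions on a finite measure space, and suppose that $\int f_n$ converges. Then there is an integrable $f$ such that $\int f=\lim_n\int f_n$ and $f(\omega)$ is a limit point of $(f_n(\omega))$ for almost every $\omega$.
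\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
\textbf{Step 1: The discretized system.} Fix $\zeta$, and let $\mathcal W$ be the finite-dimensional space of $\sigma(\zeta)$-measurable random vectors in $\R^N$, modulo null sets. For $\tau\in[0,1]$ and $\ell\in\R$, the function
$$y\mapsto\tau\phi_i(y-\ell)-y=\tau\ln U_i'(e^{y-\ell})-\tau\ell-(1-\tau)y$$
is a strictly decreasing bijection of $\R$. Given $w\in\mathcal W$ and $D_i\in\R$, there is thus a unique $\hat w_i$ with
$$\tau\phi_i\big(\hat w_i-\mu_is_i-(1-\lambda_i)\zeta\big)=D_i+\hat w_i .$$
As $D_i$ runs through $\R$, the expectation $\Ex[e^{\hat w_i}]$ decreases strictly from $\infty$ to $0$. Choose the $D_i$ for which it equals $x_i$, and put $\Psi_\tau(w)=\hat w$.

The root of a strictly monotone, jointly continuous function depends continuously on the parameters. Hence $\Psi:[0,1]\times\mathcal W\to\mathcal W$ is continuous. The fixed points of $\Psi_\tau$ solve \eqref{eq:hom}, so by Proposition~\ref{prop:est} they lie in an open ball independent of $\tau$. The map $\Psi_0$ is constant, with value $(\ln x_i)_i$. By homotopy invariance, $\mathrm{Id}-\Psi_1$ has Brouwer degree one on this ball. Thus \eqref{eq:hom} has a solution for $\tau=1$.

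\textbf{Step 2: Passage to the limit.} Choose finitely valued $\zeta_n\to\ln Z$ with $|\zeta_n|\leq|\ln Z|$, and let $(D^n,w^n)$ be the solutions from Step~1. By Proposition~\ref{prop:est}, we may assume that $D^n\to D$, and we have $|w_i^n|\leq C(1+|\ln Z|)$. The vectors $f_n=(e^{w_i^n})_i$ have mean $(x_i)_i$. They are dominated by an integrable variable, since all moments of $Z$ are finite.

Let $f$ be given by Theorem~\ref{thm:Fatou}. Its coordinates are strictly positive by the bound on $w^n$, so we can write $f=(e^{w_i})_i$. For almost every $\omega$, a subsequence of $w^n(\omega)$ converges to $w(\omega)$. By continuity of $\phi_i$, the pair $(D,w)$ satisfies \eqref{eq:FOC}. Also $|w_i|\leq C(1+|\ln Z|)$, so $e^{u_i}$ is integrable. Lemma~\ref{lem:FOC} finishes the proof.
\end{proof}

\section{Games without Nash equilibria}\label{sec:non}

In this section, $\lambda_1=\dots=\lambda_N=\lambda\in(0,1)$.

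\subsection{Unbounded $\ln Z$}

Put $\kappa=\mu/(1-\lambda)$ and $\chi_i(u)=u-(1+\mu)\phi_i(u)$. Summing \eqref{eq:u} over $i$ gives $\sum_ju_j=(1-\lambda)(\sum_jw_j-Nz)$, and therefore $(1+\mu)(w_i-z)=u_i+\kappa\sum_ju_j$. By Lemma~\ref{lem:FOC}, every equilibrium satisfies
\begin{equation}\label{eq:chi}
\chi_i(u_i)+\kappa\sum_{j=1}^Nu_j=-(1+\mu)(D_i+z),\qquad i=1,\dots,N.
\end{equation}
In particular, the differences $\chi_i(u_i)-\chi_j(u_j)$ are deterministic.

Suppose now that players $2,\dots,N$ have utility $x^q/q$, where $q>0$ and $\beta=1-(1+\mu)q>0$. For $j\geq2$ we have $\chi_j(u)=\beta u$, so $u_j-\chi_1(u_1)/\beta$ is constant. Substitute this into \eqref{eq:chi} with $i=1$, and multiply by $(1-\lambda)\beta/(1+\mu)$. The identities
$$(1-\lambda)\beta+\lambda=\nu+\lambda\mu q,\qquad \nu+\lambda\mu q+\mu\beta=(1+\mu)\nu$$
then give, for some constant $c$,
\begin{equation}\label{eq:H}
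H(u_1)=c-(1-\lambda)\beta\ln Z,\qquad\text{where}\quad H(u)=\nu u-(\nu+\lambda\mu q)\phi_1(u).
\end{equation}
We will also use
\begin{equation}\label{eq:slope}
\nu-(\nu+\lambda\mu q)q=\beta(1-q+\lambda q)>0.
\end{equation}

\begin{prop}\label{prop:BS}
Suppose that $(1+\mu)q<1$ and that \eqref{II} fails, so that $p,q>0$. Let
$$U_1(x)=\frac{x^p}p+\frac{x^q}q,\qquad U_2(x)=\dots=U_N(x)=\frac{x^q}q .$$
These utilities belong to $\UU(p,q)$. In a complete market with $\operatorname{ess\,inf}Z=0$, there is no Nash equilibrium for any initial wealths.
\end{prop}

\begin{proof}
If $p\leq q$, then \eqref{I} would hold, and so would \eqref{II} by Lemma~\ref{lem:alg}. Hence $q<p$, which gives \eqref{eq:class} for all players.

We have $\phi_1(u)=\ln(e^{pu}+e^{qu})\geq\max(pu,qu)$. For $u\geq0$, it follows that
$$H(u)\leq\big((1-p)\nu-\lambda\mu pq\big)u\leq0.$$
For $u\leq0$, we get $H(u)\leq0$ from \eqref{eq:slope}. In an equilibrium, \eqref{eq:H} would therefore bound $\ln Z$ from below.
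\end{proof}

\begin{exmp}[Finite markets and Black--Scholes]
Let $N=2$, $\lambda=\frac12$, and
$$U_1(x)=\tfrac54x^{4/5}+2\sqrt x,\qquad U_2(x)=2\sqrt x .$$
Here $p=\frac45$ and $q=\nu=\frac12$, so $q+\mu p=\frac9{10}$ and $\lambda p<\nu$. By Theorem~\ref{thm:ex}(b), an equilibrium exists for all initial wealths in every finite complete market, including every Cox--Ross--Rubinstein tree. Both sides of \eqref{II} equal $\frac1{10}$. By Proposition~\ref{prop:BS}, the Black--Scholes market has no equilibrium, whatever the horizon and the initial wealths.
\end{exmp}

Equation \eqref{eq:H} also shows that the equilibria of Theorem~\ref{thm:ex} can be quite different from those of \cite{T}, which are continuous functions of $Z$.

\begin{exmp}[Discontinuous equilibria]\label{ex:jump}
Let $0<q<1/(1+\mu)$, and give players $2,\dots,N$ the utility $x^q/q$. Choose a smooth $\phi_1$, equal to $qu$ outside a compact set, with $\phi_1'<1$ and $\phi_1'(0)>\nu/(\nu+\lambda\mu q)$. Theorem~\ref{thm:ex}(a), with $p=q$, gives an equilibrium in the Black--Scholes market for all initial wealths.

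No equilibrium consists of continuous positive functions of $Z$. Otherwise $u_1=g(\ln Z)$ with $g$ continuous, and $H(g(z))=c-(1-\lambda)\beta z$ for all $z\in\R$. Then $g$ is injective and $|g(z)|\to\infty$ as $|z|\to\infty$. So $g$ is a homeomorphism of $\R$, and $H$ is monotone. But $H'(0)<0$, while $H'>0$ near infinity by \eqref{eq:slope}.
\end{exmp}

The next example sits at the point $p=q=1/(1+\mu)$, where the boundaries of \eqref{I} and \eqref{II} meet.

\begin{prop}\label{prop:arctan}
For every $\delta\in(0,\mu)$, there are smooth utilities $U_i\in\UU\big(\frac1{1+\mu},\frac1{1+\mu}\big)$ with $RRA[U_i]\geq\frac{\mu-\delta}{1+\mu}$ and the following property. In a complete market in which $\ln Z$ is essentially unbounded above and below, there is no Nash equilibrium for any initial wealths.
\end{prop}

\begin{proof}
Take
$$\phi_1(u)=\frac{u+\delta\arctan u}{1+\mu},\qquad \phi_2(u)=\frac{u-\delta\arctan u}{1+\mu},\qquad \phi_j=0\quad(j\geq3).$$
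The growth conditions and the bound on $1-\phi_i'$ are immediate. We have $\chi_1=-\delta\arctan$, $\chi_2=\delta\arctan$, and $\chi_j(u)=u$ for $j\geq3$.

In an equilibrium, $u_j-\chi_1(u_1)$ is constant for $j\geq3$, so these $u_j$ are bounded. Also $\arctan u_1+\arctan u_2$ is constant, and it has the sign of $u_1+u_2$. Thus $\sum_ju_j$ is bounded on at least one side. By \eqref{eq:chi}, so is $\ln Z$.
\end{proof}

\subsection{Two states}

For $\eta>0$, consider the one-period binomial market with states $\pm$ and
\begin{equation}\label{eq:bin}
\PP(\pm)=\tfrac12,\qquad Z(\pm)=e^{\pm\eta}/\cosh\eta .
\end{equation}
When $\eta$ is small, this is a bet on a fair coin at almost fair odds.

\begin{prop}\label{prop:bin}
Let $p\in(0,1)$ and $q=1-\mu p$. There are smooth utilities $U_1,\dots,U_N\in\UU(p,q)$, with relative risk aversions in a compact subset of $(0,1]$, such that for every sufficiently small $\eta>0$ the market \eqref{eq:bin} has no Nash equilibrium for some initial wealths.
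\end{prop}

\begin{proof}
The construction is given in Appendix~\ref{app:bin}.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:ex}(a) gives $2)\Rightarrow1)$. If \eqref{I} fails, then $p>0$ and $\UU(p,1-\mu p)\subseteq\UU(p,q)$, so Proposition~\ref{prop:bin} provides a counterexample. If \eqref{I} holds and \eqref{II} fails, then $q<p$ by Lemma~\ref{lem:alg}. Hence $(1+\mu)q<q+\mu p<1$, and Proposition~\ref{prop:BS} applies in the Black--Scholes market. The relative risk aversions in that example lie in $[1-p,1-q]$.
\end{proof}

The same examples give exact answers for two narrower classes of markets.

\begin{cor}
Let $\lambda\in(0,1)$. Consider all games with utilities in $\UU(p,q)$, weights in $[0,\lambda]$, and arbitrary initial wealths.
\begin{enumerate}
\item[1)] Let $q\leq p$, and fix a Black--Scholes market. All these games have an equilibrium in that market if and only if \eqref{II} holds.
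\item[2)] Let $N=2$ or $q\geq p$. All these games have an equilibrium in every finite complete market if and only if \eqref{I} holds.
\end{enumerate}
\end{cor}

\begin{proof}
In 1), sufficiency follows from Lemma~\ref{lem:alg} and Theorem~\ref{thm:ex}(a). Necessity follows from Proposition~\ref{prop:BS} if $(1+\mu)q<1$, and from Proposition~\ref{prop:arctan} otherwise. In 2), condition \eqref{I} implies $\lambda p<\nu$ by \eqref{eq:id}, so Theorem~\ref{thm:ex}(b) applies. Necessity follows from Proposition~\ref{prop:bin}.
\end{proof}

\begin{rem}
We do not determine the exact region for the Black--Scholes market alone when $q>p$, or for finite markets alone when $N\geq3$ and $p>q$.
\end{rem}

\begin{appendices}

\section{The a priori estimate}\label{app:est}

We begin with a deterministic statement. Let $\tau\in[0,1]$, $z\in\R$, and $w,D\in\R^N$ satisfy
\begin{equation}\label{eq:point}
\tau\phi_i(u_i)=D_i+w_i,\qquad i=1,\dots,N,
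\end{equation}
with $u_i$ and $s_i$ as in \eqref{eq:u}. Fix $M\geq0$. By \eqref{eq:class}, continuity, and $p,q\geq0$, there is a constant $K$, independent of $\tau$, such that
\begin{equation}\label{eq:growth}
\tau\phi_i(u)\leq pu+K\quad(u\geq-M),\qquad \tau\phi_i(u)\geq qu-K\quad(u\leq0).
\end{equation}

Call $j$ an \emph{$M$-leader} if $w_j\geq\max(|z|,w_1,\dots,w_N)-M$. The quantity $\mu_js_j+(1-\lambda_j)z$ is a convex combination of $z$ and the $w_i$ with $i\neq j$. An $M$-leader therefore has $u_j\geq-M$, and \eqref{eq:point} and \eqref{eq:growth} give
\begin{equation}\label{eq:top0}
(1-p)w_j+D_j+p\mu_js_j\leq|z|+K.
\end{equation}
Similarly, if $w_m=\min_iw_i\leq-|z|$, then $u_m\leq0$ and
\begin{equation}\label{eq:bot0}
-(1-q)w_m\leq D_m+q\mu_ms_m+|z|+K.
\end{equation}

We write $A\lesssim B$ for $A\leq B+\Lambda|z|+K$, with constants that may change from line to line. The constant $\Lambda$ depends only on $N,p,q,\lambda$ and the weights. In particular, it \emph{does not depend on $M$}. The constant $K$ may also depend on $M$ and on the utilities.

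\begin{lem}\label{lem:key}
Let $j$ be an $M$-leader. Let $d\geq0$ satisfy $D_i\leq\mu_id+M$ for all $i$ and $D_j\geq\mu_jd-M$, with $d=0$ if $\mu_j=0$. Assume that either \eqref{I} and \eqref{II} hold, or \eqref{I} holds, $\lambda p<\nu$, and $w_j\leq M$. Then $w_j+d\lesssim0$.
\end{lem}

\begin{proof}
Put $a=w_j\geq-M$. By \eqref{eq:top0}, we have $(1-p)a+\mu_j(d+ps_j)\lesssim0$. This proves the claim if $\mu_j=0$. Otherwise, multiply by $\mu/\mu_j\geq1$ and use $a\geq-M$ to obtain
\begin{equation}\label{eq:top}
(1-p)a+\mu d+\mu ps_j\lesssim0.
\end{equation}
Let $m$ minimize $w_i$ over $i\neq j$, and put $b=-w_m$. Since $s_j\geq-(N-1)b$, $a\geq-M$, and $d\geq0$, it suffices by \eqref{eq:top} to prove that $b\lesssim0$.

We may assume that $b>|z|+M$. Then $w_m=\min_iw_i$, and \eqref{eq:bot0} gives $(1-q)b\lesssim\mu_m(d+qs_m)$. If $\mu_m=0$, we are done. Otherwise, multiply by $\mu/\mu_m\geq1$ and use $b>0$ to obtain
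\begin{equation}\label{eq:bot}
(1-q)b-\mu d-\mu qs_m\lesssim0.
\end{equation}
Let $\rho=\sum_{i\neq j,m}w_i$. Then $s_j=\rho-b$ and $s_m=\rho+a$. Since $(N-2)\mu=\lambda-\mu$,
\begin{equation}\label{eq:rho}
-(\lambda-\mu)b\leq\mu\rho\leq(\lambda-\mu)(a+M).
\end{equation}
For $\theta\in[0,1]$, add $\theta$ times \eqref{eq:bot} to \eqref{eq:top} and discard the term $(1-\theta)\mu d\geq0$:
$$(1-p-\theta\mu q)\,a+\big(\theta(1-q)-\mu p\big)\,b+(p-\theta q)\,\mu\rho\lesssim0.$$

If $q\geq p$, take $\theta=1$ and use the upper bound in \eqref{eq:rho}. This gives
$$\big[(1-q-\mu p)+(1-\lambda)(q-p)\big]\,a+(1-q-\mu p)\,b\lesssim0.$$
Both coefficients are positive by \eqref{I}. As $a\geq-M$, we conclude that $b\lesssim0$.

If $q<p$, the lower bound in \eqref{eq:rho} gives
$$(1-p-\theta\mu q)\,a+(\theta\nu-\lambda p)\,b\lesssim0.$$
Under \eqref{II}, the number $\theta_0=\lambda p/\nu$ satisfies $1-p-\theta_0\mu q>0$, and $\theta_0<1$ by Lemma~\ref{lem:alg}. Any $\theta$ slightly larger than $\theta_0$ makes both coefficients positive, so $b\lesssim0$. Under the alternative hypothesis, we have $|a|\leq M$ and $\nu>\lambda p$, and we take $\theta=1$.
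\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Let $(D,w)$ solve \eqref{eq:hom}. We discard the null set on which \eqref{eq:point} fails with $z=\zeta$. In case (b), we also discard states of probability zero. The budget equations then give $w_i\leq\ln(x_i/\pi)$, where $\pi$ is the smallest remaining probability of a state. In that case, we take every $M$ below to exceed these bounds, so that Lemma~\ref{lem:key} is available in both cases.

\textbf{Step 1: An upper bound for $D$.} Let $\Lambda$ be the constant in the conclusion of Lemma~\ref{lem:key}, enlarged so that $(1-p)\Lambda\geq1$. Put
$$R=e^{\Lambda|\zeta|}+\sum_ie^{w_i},\qquad R_0=\Ex[Z^\Lambda+Z^{-\Lambda}]+\sum_ix_i.$$
Then $\Ex[R]\leq R_0<\infty$. Choose $M\geq0$ with $e^Mx_j\geq R_0$ for all $j$. Since $\Ex[R]\leq\Ex[e^{M+w_j}]$, there is for each $j$ a state $\omega_j$ at which $R\leq e^{M+w_j}$. At $\omega_j$, player $j$ is an $M$-leader and
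\begin{equation}\label{eq:lead}
w_j\geq\Lambda|\zeta|-M.
\end{equation}

If $\mu_j=0$, then \eqref{eq:top0} and \eqref{eq:lead} give $D_j\leq K+M$. Increase $M$ so that $D_j\leq M$ for all such $j$. The states $\omega_j$ keep the properties above.

Let $d$ be the smallest non-negative number such that $D_i\leq\mu_id$ whenever $\mu_i>0$. If $d>0$, equality holds for some $j$ with $\mu_j>0$. Lemma~\ref{lem:key} at $\omega_j$ gives $w_j+d\leq\Lambda|\zeta|+K$, and \eqref{eq:lead} yields $d\leq K+M$. Hence $D_i\leq C$ for all $i$.

\textbf{Step 2: A lower bound for $D$.} By Step~1 and \eqref{eq:bot0}, in every state
\begin{equation}\label{eq:min}
-\min_iw_i\leq C\big(1+|\zeta|+(\max_iw_i)^+\big).
\end{equation}
Choose a state at which $R\leq R_0$. There, $|\zeta|$ and $\max_iw_i$ are bounded above by fixed constants. By \eqref{eq:min}, all $w_i$, and hence all $u_i$, lie in a fixed compact interval. Evaluating $D_i=\tau\phi_i(u_i)-w_i$ at this state gives $|D_i|\leq C$.

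\textbf{Step 3: Bounds for $w$.} In an arbitrary state, let $w_j=\max_iw_i$. Either $w_j\leq|\zeta|$, or $j$ is an $M$-leader for every $M\geq0$. In the second case, apply Lemma~\ref{lem:key} with $d=0$ and with $M$ at least the bound from Step~2. In both cases $\max_iw_i\leq C(1+|\zeta|)$. The lower bound follows from \eqref{eq:min}.
\end{proof}

\section{The binomial example}\label{app:bin}

We choose utilities for which the best-response curves of two players coincide at $\eta=0$. We then show that a small $\eta>0$ separates the curves along their entire length.

\begin{proof}[Proof of Proposition~\ref{prop:bin}]
\textbf{Step 1: Reduction to two equations.} Give players $3,\dots,N$ logarithmic utility and initial wealth $1$. By \eqref{eq:FOC}, they have $w_j=0$ in any equilibrium. Give players $1$ and $2$ the initial wealth $x=(\cosh\eta)^{-(1-\lambda)/(1-\mu)}$. Their budget equations say that, for some $s,t\in\R$,
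$$w_1(\pm)=\ln x\pm s-\ln\cosh s,\qquad w_2(\pm)=\ln x\mp t-\ln\cosh t.$$
Put $\varepsilon=(1-\lambda)\eta$ and
$$v(s,t)=s-\ln\cosh s+\mu(t+\ln\cosh t).$$
By \eqref{eq:u} and the choice of $x$, we have $u_1(\pm)=v(\pm s,\pm t)\mp\varepsilon$ and $u_2(\mp)=v(\pm t,\pm s)\pm\varepsilon$. Subtract the first-order conditions in the two states. An equilibrium then yields a common zero $(s,t)$ of
\begin{align*}
F_1(s,t,\varepsilon)&=\phi_1\big(v(s,t)-\varepsilon\big)-\phi_1\big(v(-s,-t)+\varepsilon\big)-2s,\\
F_2(s,t,\varepsilon)&=\phi_2\big(v(t,s)+\varepsilon\big)-\phi_2\big(v(-t,-s)-\varepsilon\big)-2t.
\end{align*}
Our utilities will satisfy $0<\phi_i'<1$ for $i=1,2$. It follows that, everywhere,
\begin{equation}\label{eq:mono}
\partial_tF_1>0,\qquad \partial_tF_2<(1-\tanh t)+(1+\tanh t)-2=0.
\end{equation}

\textbf{Step 2: The utilities.} For $\delta\in[0,1]$, define the following functions of $s$:
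$$f=s+\delta\tanh s,\qquad A=\tanh s,\qquad B=\tanh f,\qquad k=\frac{\mu k_0}{1-(1-\mu)A^2},$$
where $k_0=(p-q)/(p+q)$. The functions $f,A,B$ are odd, $k$ is even, and $|k|\leq|k_0|<1$. Let $v_1(s)=v(s,f(s))$ and $v_2(s)=v(f(s),s)$, so that
$$v_1'=1-A+\mu f'(1+B),\qquad v_2'=f'(1-B)+\mu(1+A).$$
Define the even functions
$$G_1=\frac{2}{(1+kA)v_1'(s)+(1-kA)v_1'(-s)},\qquad G_2=\frac{2f'}{(1+kB)v_2'(s)+(1-kB)v_2'(-s)},$$
and put $g_1=(1+kA)G_1$ and $g_2=(1+kB)G_2$. By construction,
\begin{equation}\label{eq:g}
g_1(s)v_1'(s)+g_1(-s)v_1'(-s)=2,\qquad g_2(s)v_2'(s)+g_2(-s)v_2'(-s)=2f'(s).
\end{equation}

We have
$$f'=1+\delta(1-A^2),\qquad B=\frac{A+\tanh(\delta A)}{1+A\tanh(\delta A)}.$$
Hence $v_i'$, $G_i$, and $g_i$ extend to smooth, strictly positive functions of $(A,\delta)\in[-1,1]\times[0,1]$. If $\delta=0$ or $A=\pm1$, then $f'=1$, $B=A$, and
\begin{equation}\label{eq:g0}
g_1=g_2=\frac{1+kA}{1+\mu-(1-\mu)kA^2}.
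\end{equation}
Since $q+\mu p=1$, this equals $p$ at $A=1$ and $q$ at $A=-1$.

The expression \eqref{eq:g0} is less than one exactly when $kA(1+(1-\mu)A)<\mu$. We check that this holds on $[-1,1]$. For $A\leq0$, the left-hand side is at most $|k|(1-(1-\mu)A^2)=\mu|k_0|<\mu$. For $A\geq0$, it is at most $k_0^+(2-\mu)$, which is less than $\mu$ because $p<q+\mu p$. By compactness, we can now fix $\delta>0$ such that $g_1$ and $g_2$ take values in a compact subset of $(0,1)$.

Each $v_i$ is a diffeomorphism of $\R$ with $v_i(0)=0$, and its derivative is bounded away from zero and infinity. Define $\phi_i$ by
$$\phi_i(0)=0,\qquad \phi_i'(v_i(s))=g_i(s).$$
The corresponding utilities are smooth, with relative risk aversions in a compact subset of $(0,1)$. As a smooth function of $\tanh s$, the function $g_i$ converges exponentially fast to $p$ as $s\to\infty$ and to $q$ as $s\to-\infty$. Thus $\phi_i(u)-pu$ is bounded for $u\geq0$, and $\phi_i(u)-qu$ is bounded for $u\leq0$. This shows that $U_i\in\UU(p,q)$. For the same reason,
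\begin{equation}\label{eq:second}
|\phi_i''(v_i(s))|=|g_i'(s)|/v_i'(s)\leq Ce^{-2|s|}.
\end{equation}
Integrating \eqref{eq:g} from $0$ to $s$ gives
\begin{equation}\label{eq:curve}
F_1(s,f(s),0)=F_2(s,f(s),0)=0,\qquad s\in\R.
\end{equation}

\textbf{Step 3: Separating the curves.} At the point $(s,f(s),0)$, direct differentiation gives
\begin{align*}
\partial_tF_1&=2\mu G_1(1+kAB),&\partial_\varepsilon F_1&=-2G_1,\\
\partial_sF_2&=2\mu G_2(1+kAB),&\partial_\varepsilon F_2&=2G_2.
\end{align*}
By \eqref{eq:curve}, we also have $\partial_tF_2=-\partial_sF_2/f'$ there. Put
$$\gamma(s)=\frac{1+f'}{2\mu(1+kAB)},\qquad \Phi_i(s,\varepsilon)=F_i\big(s,f(s)+\varepsilon\gamma(s),\varepsilon\big).$$
The function $\gamma$ is bounded, $\Phi_i(s,0)=0$, and
$$\partial_\varepsilon\Phi_1(s,0)=G_1(f'-1),\qquad \partial_\varepsilon\Phi_2(s,0)=G_2\,\frac{f'-1}{f'}.$$
Since $f'-1=\delta/\cosh^2s$, both derivatives are at least $ce^{-2|s|}$, where $c>0$ does not depend on $s$.

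Next, we claim that $|\partial_\varepsilon^2\Phi_i|\leq Ce^{-2|s|}$ for all $s\in\R$ and $\varepsilon\in[0,1]$. Let $y(\varepsilon)$ be either of the two arguments of $\phi_i$ in $\Phi_i$. Then $y(0)=v_i(\pm s)$, the derivative $y'$ is uniformly bounded, and
$$|y''|\leq\frac{C}{\cosh^2(f(s)+\varepsilon\gamma(s))}\leq Ce^{-2|s|}.$$
Since $v_i^{-1}$ is Lipschitz, $v_i^{-1}(y(\varepsilon))$ stays within a fixed distance of $\pm s$. So \eqref{eq:second} gives $|\phi_i''(y)|\leq Ce^{-2|s|}$. The claim follows from $(\phi_i\circ y)''=\phi_i''(y)(y')^2+\phi_i'(y)y''$.

By Taylor's formula, for all sufficiently small $\varepsilon>0$,
$$\Phi_i(s,\varepsilon)\geq(c\varepsilon-C\varepsilon^2)e^{-2|s|}>0,\qquad s\in\R,\quad i=1,2.$$
Now \eqref{eq:mono} shows that $F_1>0$ when $t\geq f(s)+\varepsilon\gamma(s)$, and that $F_2>0$ when $t\leq f(s)+\varepsilon\gamma(s)$. The two functions have no common zero, so there is no Nash equilibrium.
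\end{proof}

\end{appendices}

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Artstein(1979)]{A} Z.~Artstein. A note on Fatou's lemma in several dimensions. \emph{Journal of Mathematical Economics}, 6:277--282, 1979.

\bibitem[Basak and Makarov(2010)]{BM} S.~Basak and D.~Makarov. Competition among portfolio managers and asset specialization. Working paper, 2010.

\bibitem[B\"auerle and G\"oll(2023)]{BG} N.~B\"auerle and T.~G\"oll. Nash equilibria for relative investors via no-arbitrage arguments. \emph{Mathematical Methods of Operations Research}, 97:1--23, 2023.

\bibitem[Espinosa and Touzi(2015)]{ET} G.-E.~Espinosa and N.~Touzi. Optimal investment under relative performance concerns. \emph{Mathematical Finance}, 25:221--257, 2015.

\bibitem[Frei and dos Reis(2011)]{FR} C.~Frei and G.~dos Reis. A financial market with interacting investors: does an equilibrium exist? \emph{Mathematics and Financial Economics}, 4:161--182, 2011.

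\bibitem[Hildenbrand and Mertens(1971)]{HM} W.~Hildenbrand and J.-F.~Mertens. On Fatou's lemma in several dimensions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 17:151--155, 1971.

\bibitem[Kramkov and Schachermayer(1999)]{KS} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Annals of Applied Probability}, 9:904--950, 1999.

\bibitem[Lacker and Soret(2020)]{LS} D.~Lacker and A.~Soret. Many-player games of optimal consumption and investment under relative performance criteria. \emph{Mathematics and Financial Economics}, 14:263--281, 2020.

\bibitem[Lacker and Zariphopoulou(2019)]{LZ} D.~Lacker and T.~Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Mathematical Finance}, 29:1003--1038, 2019.

\bibitem[Schmeidler(1970)]{S} D.~Schmeidler. Fatou's lemma in several dimensions. \emph{Proceedings of the American Mathematical Society}, 24:300--306, 1970.

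\bibitem[Souganidis and Zariphopoulou(2026)]{SZ} P.~E.~Souganidis and T.~Zariphopoulou. On the optimal portfolio problem with partial information and related mean field games with relative performance criteria. arXiv:2605.14519, 2026.

\bibitem[Tanana(2023)]{T} A.~Tanana. Relative performance criteria of multiplicative form in complete markets. arXiv:2303.07941, 2023.

\bibitem[Wang et al.(2024)]{WXZ} G.~Wang, Z.~Q.~Xu, and P.~Zhang. Competitive optimal portfolio selection in a non-Markovian financial market: A backward stochastic differential equation study. arXiv:2408.02286, 2024.

\end{thebibliography}}

\end{document}
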